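# The Quasi-KL limit: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational interpretations of dropout use approximate posteriors that are singular relative to their target. Hron, Matthews and Ghahramani (2018) showed that, if the singularity is removed by adding noise or by discretising, the recentred Kullback–Leibler divergence converges to an objective they call Quasi-KL. We give a short proof of this theorem, for both countable and affine supports. The recentred divergence is the mean of a log ratio that converges almost surely, so only uniform integrability is at stake. In the hardest case it follows from the inequality $\log r\le\sqrt r$. The argument needs a logarithmic moment in place of a second moment, and it removes a tacit positivity assumption from the discretisation result.

## 1. Introduction

Gal & Ghahramani (2016) interpreted dropout as variational inference in a Bayesian neural network. Their approximate posterior lives on a Lebesgue null set, so its Kullback–Leibler (KL) divergence from the true posterior cannot serve as an objective. One repair is to add a little Gaussian noise, and another is to discretise (Gal, 2016). Hron et al. (2018), henceforth HMG, proved that both lead in the limit to the Quasi-KL (QKL) divergence. Their Theorem 4 treats countable supports, and their Theorem 5 extends the result for Gaussian noise to affine subspaces.

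HMG's proof, the only one of the complete result that we know of, comprises three propositions and eleven lemmas. Most of the effort goes into two properties of a smoothed density on an affine subspace:

(a) its logarithm, evaluated at the noisy sample, converges almost surely;

(b) the expectation of that logarithm converges too.

Our main contribution is to obtain each of these from one displayed formula, Equations (6) and (7) below, and to finish all cases of the theorems with one short lemma. No weak convergence, tightness, truncation or semicontinuity argument is needed, and no theorem about entropy is quoted.

Section 2 fixes the setting and discusses earlier work. Section 3 states the theorems and explains the argument. Section 4 shows that two of the hypotheses cannot be deleted. Appendix A contains the entire proof of the theorems and does not depend on Section 4.

## 2. Background

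Let $\mathrm P$ be a probability measure on $\mathbb R^D$ with a continuous Lebesgue density $p$. Let $\mathrm Q$ be a probability measure concentrated on a set $S$ of one of two kinds:

1) $S$ is at most countable, $q$ is the mass function of $\mathrm Q$, and $K:=0$;

2) $S$ is an affine subspace of dimension $K\ge1$, and $\mathrm Q$ has density $q$ with respect to Lebesgue measure on $S$.

Take independent $Z\sim\mathrm Q$ and $\xi\sim\mathcal N(0,I_D)$. As in HMG, we assume throughout that $\mathbb E|\log q(Z)|<\infty$, and define

$$\mathrm{QKL}(\mathrm Q\,\|\,\mathrm P):=\mathbb E\log\frac{q(Z)}{p(Z)}.$$

In all our statements $p$ is bounded on $S$. Hence QKL is finite if $\log p(Z)$ is integrable, and equals $+\infty$ otherwise. We set KL to $+\infty$ when absolute continuity fails.

The *convolutional approach* replaces $\mathrm Q$ by the law $\mathrm Q_n$ of $Z_n:=Z+\xi/\sqrt n$. HMG's hypothesis on this sequence is the following.

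**(U)** If $\log p(Z)$ is integrable, then $\{\log p(Z_n)\}_{n\ge1}$ is uniformly integrable.

The *discretisation approach* cuts each axis into two half-lines and finitely many intervals of length $\Delta_n$. We write $\hat{\mathrm Q}_n,\hat{\mathrm P}_n$ for the distributions induced on the resulting cells. We require that $\Delta_n\to0$ and that every bounded set is eventually covered by the cubic cells. HMG's nested, asymptotically exact grids have both properties, since otherwise some two points would never be separated.

Continuity of differential entropy under vanishing noise, which underlies the affine case, is well known. Linder & Zamir (1994), Rioul (2011) and Koch (2016) derive it from the lower semicontinuity of KL under weak convergence. Gavalakis & Kontoyiannis (2025) prove it on the line without moment assumptions. A second line of work starts from convergence of densities and controls the tails of the entropy integral (Godavarti & Hero, 2004; Fahs & Abou-Faycal, 2015).

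The closest argument to ours is that of Godavarti (2026). He bounds the second moment of the log density by comparison with a reference function. With the help of Scheffé's lemma he deduces equi-integrability and tightness of the entropy integrands, and then applies Vitali's theorem for Lebesgue measure. Working on the probability space of $(Z,\xi)$ lets us omit these intermediate steps.

Several of our ingredients are borrowed. The coupling through $(Z,\xi)$, the separation of the noise orthogonal to $S$, and the bounds on the smoothed and discretised mass functions are in HMG. A reference density with polynomial tails is used by Rioul (2011, Proposition 1) and by Fahs & Abou-Faycal (2015). Controlling one side of a log likelihood ratio through the mean of the ratio is classical; see, for example, Barron (1986).

## 3. Limits of singular approximations

**Theorem 1** (HMG, Theorem 4). *Let $S$ be at most countable and bounded, and assume (U). Then*

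$$\lim_{n\to\infty}\Big\{\mathrm{KL}(\mathrm Q_n\,\|\,\mathrm P)-\frac D2\log\frac n{2\pi e}\Big\}=\mathrm{QKL}(\mathrm Q\,\|\,\mathrm P),\tag{1}$$

$$\lim_{n\to\infty}\Big\{\mathrm{KL}(\hat{\mathrm Q}_n\,\|\,\hat{\mathrm P}_n)-D\log\frac1{\Delta_n}\Big\}=\mathrm{QKL}(\mathrm Q\,\|\,\mathrm P).\tag{2}$$

*If $p>0$ on the closure of $S$, then Equation (2) holds without (U).*

**Theorem 2** (HMG, Theorem 5). *Let $S$ be an affine subspace of dimension $K$, and let $p$ and $q$ be bounded and continuous. Assume (U) and $\mathbb E\log(1+\|Z\|)<\infty$. Then*

$$\lim_{n\to\infty}\Big\{\mathrm{KL}(\mathrm Q_n\,\|\,\mathrm P)-\frac{D-K}2\log\frac n{2\pi e}\Big\}=\mathrm{QKL}(\mathrm Q\,\|\,\mathrm P).\tag{3}$$

HMG defer the full hypotheses of their theorems to their Appendix B. Relative to those, we have dropped the requirements that countable supports be rational and that grids be nested, and have weakened $\mathbb E\|Z\|^2<\infty$. When QKL is infinite, we prove that the sequences tend to $+\infty$.

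The subtracted constants are those of HMG, and depend on the distributions only through $K$. They tend to infinity if $K<D$. They vanish if $K=D$, the only case in which $\mathrm Q\ll\mathrm P$ is possible.

### 3.1. One argument for three limits

Each expression in braces can be written as $\mathbb E\log(A_n/B_n)$, where $A_n$ approximates $q(Z)$ and $B_n$ approximates $p(Z)$. For discretisation, $A_n$ is the $\mathrm Q$-mass of the cell containing $Z$, and $B_n$ is the average of $p$ over that cell. For convolution, $B_n=p(Z_n)$, and $A_n$ is the density of $\mathrm Q_n$ at $Z_n$ divided by the density of the noise orthogonal to $S$. It then suffices to check the conditions of the following lemma.

**Lemma 3.** *Let $p$ be bounded on $S$, and let $A_n,B_n\ge0$ satisfy $A_n\to q(Z)$ and $B_n\to p(Z)$ almost surely. Suppose that*

*(i) $\{\log A_n\}$ is uniformly integrable;*

*(ii) $\sup_n\mathbb E B_n<\infty$;*

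*(iii) if $\log p(Z)$ is integrable, then $\{\log B_n\}$ is uniformly integrable.*

*Then $\mathbb E\log(A_n/B_n)\to\mathrm{QKL}(\mathrm Q\,\|\,\mathrm P)$.*

The main issue is to keep $A_n$ from being too small, as (i) demands. For countable $S$ we simply have $A_n\ge q(Z)$. For affine $S$ we have $A_n=f_n(Y_n)$, where $Y_n$ is the projection of $Z_n$ onto $S$ and $f_n$ is its density. For any positive integrable $g$, the ratio $g(Y_n)/f_n(Y_n)$ has mean $\int g$, whatever the value of $n$. Its square root is therefore bounded in $L^2$, and the square root bounds its logarithm from above.

## 4. Pathologies outside the hypotheses

In two places, HMG's proofs use more than their auxiliary propositions state. The proof of their Proposition 21, on discretisation, treats $\log p$ as continuous on a box containing $S$, which presupposes that $p$ is positive there. Theorem 1 covers that situation. It also shows that positivity is unnecessary under (U), which their Theorem 4 already requires for the convolution.

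Their Proposition 9, on affine supports, lists the second moment only for the case where $\log p(Z)$ is integrable. Its proof uses that moment in the other case too, through their Lemma 19. Accordingly, Theorem 2 asks for a logarithmic moment in both cases.

In each place, the limit identity is false if the condition is omitted altogether.

**Proposition 4.** *(a) There are $\mathrm P,\mathrm Q$ and nested grids satisfying all assumptions of Theorem 1 except (U), for which QKL is finite but the limit in Equation (2) is $+\infty$.*

*(b) There are $\mathrm P,\mathrm Q$ satisfying all assumptions of Theorem 2 except the moment condition, for which QKL is $+\infty$ but the limit in Equation (3) is $-\infty$.*

## 5. Conclusion

The three Quasi-KL limits come from the same exchange of a limit and an expectation. For countable supports, the atom at the sample controls the entropy term. For affine supports, a ratio with constant mean does so. The resulting proof uses only the basic convergence theorems of integration and holds under weaker assumptions than the original.

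# Appendix

## A. Proofs for Section 3

*Notation and standard facts.* We write $\log^-t:=\max(-\log t,0)$, a convex function of $t$. The density of $\mathcal N(0,\sigma^2I)$ is $\phi_\sigma$, in the dimension of its argument; in dimension zero it equals one.

A family $\{X_n\}$ is uniformly integrable (UI) if $\sup_n\mathbb E(|X_n|-t)^+\to0$ as $t\to\infty$. This holds if the family is dominated by an integrable variable or is bounded in $L^2$. The property is preserved by sums, by domination and, by Jensen's inequality, by conditional expectations. Vitali's theorem says that a UI sequence converging almost surely also converges in $L^1$ (Dudley, 2002, Theorem 10.3.6).

*Proof of Lemma 3.* By (i) and Vitali's theorem, $\mathbb E\log A_n\to\mathbb E\log q(Z)$, which is finite. If $\log p(Z)$ is integrable, (iii) likewise gives $\mathbb E\log B_n\to\mathbb E\log p(Z)$. Otherwise $\mathbb E\log^-p(Z)=\infty$, and (ii) together with Fatou's lemma gives

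$$\mathbb E\log B_n\le\mathbb EB_n-\mathbb E\log^-B_n\to-\infty=\mathbb E\log p(Z).\qquad\square$$

### A.1. Convolutional approach

*Proof of Equations (1) and (3).* In the affine case we may assume $S=\mathbb R^K\times\{0\}$ and regard $q$ as a function on $\mathbb R^K$, because rigid motions preserve KL, isotropic noise and the hypotheses. In both cases write $x=(x',x'')\in\mathbb R^K\times\mathbb R^{D-K}$, so that $x''=x$ when $S$ is countable.

Let $\sigma:=n^{-1/2}$, and let $q_n(x):=\int\phi_\sigma(x-z)\,\mathrm Q(dz)$ be the density of $\mathrm Q_n$. Put

$$A_n:=\frac{q_n(Z_n)}{\phi_\sigma(\sigma\xi'')},\qquad B_n:=p(Z_n).\tag{4}$$

Since $\mathbb E\log\phi_\sigma(\sigma\xi'')=\frac{D-K}2\log\frac n{2\pi e}$, the expressions in braces in (1) and (3) equal $\mathbb E\log(A_n/B_n)$. We check the conditions of Lemma 3.

*The variables $B_n$.* Continuity gives $B_n\to p(Z)$, and (iii) is (U). Condition (ii) is clear if $p$ is bounded. If instead $S$ is bounded, let $N$ be the compact set of points within distance one of $S$. Outside $N$ we have $q_n\le c:=\sup_{t>0}(2\pi t)^{-D/2}e^{-1/(2t)}<\infty$. Hence $\mathbb EB_n=\int pq_n\le\max_Np+c$.

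*The variables $A_n$, for countable $S$.* Here

$$A_n=e^{\|\xi\|^2/2}\sum_{z\in S}q(z)\,e^{-\|\xi+(Z-z)/\sigma\|^2/2}.\tag{5}$$

The term $z=Z$ contributes exactly $q(Z)$ to $A_n$. Every other summand tends to zero, and each summand is at most $q(z)$. Thus $A_n\to q(Z)$ by dominated convergence, and $\log q(Z)\le\log A_n\le\|\xi\|^2/2$, which gives (i).

*The variables $A_n$, for affine $S$.* The vector $Y_n:=Z'+\sigma\xi'$ has the positive density $f_n:=q*\phi_\sigma$ on $\mathbb R^K$, and $q_n(x)=f_n(x')\phi_\sigma(x'')$. As $q$ is bounded and continuous, dominated convergence yields

$$A_n=f_n(Y_n)=\int q\big(Z'+\sigma(\xi'-u)\big)\,\phi_1(u)\,du\;\longrightarrow\;q(Z).\tag{6}$$

Let $g(y):=(1+\|y\|)^{-K-1}$ and $R_n:=g(Y_n)/f_n(Y_n)$. Using $\log r\le\sqrt r$,

$$\log\sup q\;\ge\;\log A_n=\log g(Y_n)-\log R_n\;\ge\;-(K+1)\log(1+\|Z\|+\|\xi\|)-\sqrt{R_n}.\tag{7}$$

The first term on the right is integrable and does not depend on $n$. The second is bounded in $L^2$, because $\mathbb ER_n=\int_{\mathbb R^K}g<\infty$ for every $n$. This gives (i), and Lemma 3 completes the proof. $\square$

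### A.2. Discretisation approach

*Proof of Equation (2).* Discard finitely many $n$, so that $\Delta_n\le1$ and the cubic cells cover $S$. Let $C_n$ be the cube containing $Z$, and put

$$A_n:=\mathrm Q(C_n),\qquad B_n:=\Delta_n^{-D}\int_{C_n}p(x)\,dx.\tag{8}$$

The expression in braces in (2) equals $\mathbb E\log(A_n/B_n)$. The diameter of $C_n$ tends to zero, so $A_n\to\mathrm Q(\{Z\})=q(Z)$ and $B_n\to p(Z)$. The bounds $q(Z)\le A_n\le1$ give (i). All the cubes $C_n$ lie in one compact set, so the $B_n$ are bounded above by a constant. This gives (ii), and reduces (iii) to uniform integrability of $\{\log^-B_n\}$.

If $p>0$ on the closure of $S$, then $p$ is bounded away from zero on a neighbourhood of that compact set. So $\log^-B_n$ is uniformly bounded for large $n$, and Lemma 3 applies.

If instead (U) is assumed, take $m=m(n):=\lceil\Delta_n^{-2}\rceil$, so that $1\le m\Delta_n^2\le2$. For $x\in C_n$ we have $\|x-Z\|^2\le D\Delta_n^2$, and therefore $\phi_{1/\sqrt m}(x-Z)\ge(2\pi)^{-D/2}e^{-D}\Delta_n^{-D}$. By Jensen's inequality,

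$$\log^-B_n\le\Delta_n^{-D}\int_{C_n}\log^-p(x)\,dx\le(2\pi)^{D/2}e^{D}\;\mathbb E\big[\log^-p(Z_m)\mid Z\big].$$

When $\log p(Z)$ is integrable, (U) makes the right-hand side UI. Thus (iii) holds, and Lemma 3 applies again. $\square$

This proves Theorems 1 and 2.

## B. Proofs for Section 4

*Proof of Proposition 4(a).* Take $D=1$ and $q(2^{-k})=2^{-k}$ for $k\ge1$. Let $p$ consist of disjoint triangular spikes, centred at $2^{-k}$ with height $1/k$ and half-width $e^{-4^k}$, together with a continuous bump on $[2,3]$ carrying the remaining mass. Then $p$ is continuous, and both $\log q(Z)$ and $\log p(Z)$ are integrable.

Cut $[-n,n)$ into half-open dyadic intervals of length $2^{-n}$, and define $A_n,B_n$ by (8). The cell $[0,2^{-n})$ has $\mathrm Q$-mass $2^{-n}$ and $\mathrm P$-mass at most $\sum_{k\ge n}e^{-4^k}\le2e^{-4^n}$. Since $B_n\le1$ always,

$$\mathbb E\log B_n\le2^{-n}\big((n+1)\log2-4^n\big)\to-\infty.$$

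As $A_n\ge q(Z)$, it follows that $\mathbb E\log(A_n/B_n)\to+\infty$. $\square$

*Proof of Proposition 4(b).* Our $\mathrm Q$ is a smooth variant of a standard example with finite differential entropy whose integer part has infinite entropy (see Koch, 2016, Section I). Take $D=4$ and $K=1$. Below, $C$ denotes constants that may change from line to line.

Let $J$ take the values $k\ge2$ with probabilities $a_k\propto k^{-1}(\log k)^{-3/2}$. Then $\Pr(\log J>t)$ is asymptotic to a positive multiple of $t^{-1/2}$. Consequently $\mathbb E\log J=\infty$, $\mathbb E|\log\log J|<\infty$, and, for some $\kappa>0$,

$$M(L):=\mathbb E\min(\log J,L)\sim\kappa\sqrt L\qquad(L\to\infty).$$

Put $Z:=(J+G/J,\,0)$, with $G$ an independent standard normal variable. The density $q(x)=\sum_kka_k\,\phi_1(k(x-k))$ is bounded and continuous, since its $k$th term is at most $C\phi_1(x-k)$. The bound $q(Z)\ge Ja_J\,\phi_1(G)$ then shows that $\log q(Z)$ is integrable.

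For $(x,y)\in\mathbb R\times\mathbb R^3$, define

$$p:=\sum_ka_kp_k,\qquad p_k(x,y):=\frac{c\,\phi_1(x-k)\,\phi_1(y)}{(k^{-1/3}+\|y\|)^2}.$$

The function $\|y\|^{-2}\phi_1(y)$ is integrable on $\mathbb R^3$, so we can choose $c>0$ with $\int p=1$. We have $a_kp_k\le Ck^{-1/3}\phi_1(x-k)$, so $p$ is continuous. Combined with $1+|x|\le(1+k)(1+|x-k|)$, the same bound gives $p(x,y)\le C(1+|x|)^{-1/3}$. Hence $p$ is bounded and $\mathbb E\log p(Z)=-\infty$. Thus QKL is $+\infty$, and (U) holds vacuously.

Write $\sigma:=n^{-1/2}$, $L:=\log(1/\sigma)$ and $s_n:=\frac32\log\frac n{2\pi e}$. Given $J=k$, the vector $Z_n$ has a Gaussian density $q_{n,k}$ with mean $(k,0)$. Its variance is $k^{-2}+\sigma^2$ in the first coordinate and $\sigma^2$ in the others. Therefore

$$\int q_{n,k}\log q_{n,k}=s_n-\tfrac12\log\big(2\pi e(k^{-2}+\sigma^2)\big)\le s_n+\min(\log k,L).$$

Since $k^{-1/3}+\sigma\|\xi''\|\le\max(k^{-1/3},\sigma)(1+\|\xi''\|)$, we also have

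$$-\int q_{n,k}\log p_k\le C+2\,\mathbb E\log\big(k^{-1/3}+\sigma\|\xi''\|\big)\le C-\tfrac23\min(\log k,3L).$$

Apply the log-sum inequality to $q_n=\sum_ka_kq_{n,k}$ and $p=\sum_ka_kp_k$. We may integrate term by term, because the negative part of the $k$th term is at most $a_kp_k$. This gives

$$\mathrm{KL}(\mathrm Q_n\,\|\,\mathrm P)-s_n\le\sum_ka_k\int q_{n,k}\log\frac{q_{n,k}}{p_k}-s_n\le C+M(L)-\tfrac23M(3L).$$

The right-hand side is asymptotic to $\kappa(1-2/\sqrt3)\sqrt L$, which tends to $-\infty$. $\square$
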